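# A Mahalanobis gain theorem with applications to norm-enforcing filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive filters built on Bregman divergences have energy gain one: their cumulative error exceeds the cumulative noise by at most a constant. Nock, Menon and Ong used their scaled Bregman theorem to design a filter that also keeps the norm of its weights fixed. We ask what such a constraint must cost. For every compact set $K\subset\mathbb R^d$ of admissible weights, we show that the optimal gain is exactly one plus the supremum, over distributions on $K$, of the squared Mahalanobis distance from the mean to $K$.

We give three applications. First, enforcing a norm raises the optimal gain from $1$ to exactly $d+1$, **whatever the norm**. This rules out the regret bound stated for dual norm mirror descent, and we give an efficient filter that attains $d+1$ on the Euclidean sphere. Second, follow-the-leader has competitive ratio $d+1$, up to lower-order terms, for online least squares over any compact set, and this is optimal. Third, the gain detects topology: nonzero cohomology in degree $i\ge1$ forces a gain of at least $i+2$.

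## 1 Introduction: constraints as a source of noise amplification

In adaptive filtering, a learner holds a weight vector $w_{t-1}$, receives a bounded input $x_t$, predicts $w_{t-1}^\top x_t$, and observes a noisy version $y_t$ of $u^\top x_t$. The error and noise energies are

$$
E_T(u)=\sum_{t=1}^T(u^\top x_t-w_{t-1}^\top x_t)^2,\qquad N_T(u)=\sum_{t=1}^T(u^\top x_t-y_t)^2 .
$$

The filter has *gain* $\gamma$ on a set $K$ if, for some constant $C$,

$$
E_T(u)\le\gamma\,N_T(u)+C\qquad\text{for all }T,\text{ all data and all }u\in K. \tag{1}
$$

LMS has gain one, which is its $H^\infty$ optimality [Hassibi et al., 1996]. So does its mirror descent extension $p$-LMS [Kivinen et al., 2006].

Nock et al. [2016] replace the generator of $p$-LMS by the scaled generator $\varphi_q^\dagger(w)=W\|w\|_q$. The resulting algorithm, DN-$p$LMS, keeps $\|w_t\|_q=W$ at every step, and their Lemma 4 states that it has gain one on this sphere. A sphere is not convex, so such a filter cannot hedge between two plausible targets by averaging them. This suggests a question: *how much noise amplification is forced on a filter whose weights must stay on a sphere, or in any other given set?*

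We answer it with an exact formula (Theorem 1), and develop three applications (Table 1):

- the optimal gain of norm-enforcing filters, with and without randomisation (§3);
- the competitive ratio of follow-the-leader for least squares over non-convex sets (§4);
- a lower bound on the gain from the topology of the constraint alone (§5).

| Problem | Answer | Reference |
|---|---|---|
| Deterministic filtering on the sphere of any norm | optimal gain $d+1$ | Theorem 2 |
| Euclidean sphere, randomising among $k\le d$ weights | optimal gain $1+d/k$ | Theorem 2 |
| Follow-the-leader on any compact set | asymptotic ratio $\le d+1$, sharp | Theorem 6 |
| Constraint with $\check H^i(K)\ne0$, $i\ge1$ | gain $\ge i+2$, sharp | Theorem 7 |

*Table 1: Applications of Theorem 1.*

Deterministic learners are known to suffer linear regret on non-convex problems [Suggala and Netrapalli, 2020]. The closest quantitative results we know are the factor $n$ for $n$ experts [Blum and Mansour, 2007] and the dimension-dependent lower bound for deterministic online PCA [Warmuth and Kuzmin, 2008]. Our lower bound extends their averaging argument. In robust estimation, Kjellqvist [2024] bounds the optimal gain for finitely many candidate models, but with unconstrained estimates and pointwise error. We know of no earlier determination of the gain (1) under a non-convex constraint. All proofs are in the appendices.

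## 2 Main result: the Mahalanobis gain theorem

Throughout, $|\cdot|$ is the Euclidean norm. The set $K\subset\mathbb R^d$, $d\geq1$, is compact, lies in a ball of radius $R$, and affinely spans $\mathbb R^d$ (otherwise, work in its affine hull). Inputs satisfy $|x_t|\le X$. Rescaling the pairs $(x_t,y_t)$ shows that the achievable gains depend neither on $X$ nor on the norm used to bound the inputs.

Let $\mathcal P$ be the set of probability measures on $K$, and $\mathcal P_k$ the set of those with at most $k$ atoms. Before round $t$, a *$k$-filter* chooses $\nu_{t-1}\in\mathcal P_k$ as a function of the past data, and draws $w_{t-1}$ from it. Then $E_T$ denotes the error averaged over these draws. Deterministic filters are the case $k=1$. Let $\Gamma_k(K)$ be the infimum of the gains of $k$-filters on $K$.

For $\mu\in\mathcal P$ with mean $m_\mu$ and covariance $\Sigma_\mu$, define

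$$
\rho(\nu\|\mu)=\inf\big\{c\ge0:\ \mathbb E_{w\sim\nu}(w-m_\mu)(w-m_\mu)^\top\preceq c\,\Sigma_\mu\big\},\qquad
\rho_k(K)=\sup_{\mu\in\mathcal P}\ \inf_{\nu\in\mathcal P_k}\rho(\nu\|\mu).
$$

For a point mass at $w$ we write $\rho(w\|\mu)$. This is the squared Mahalanobis distance $(w-m_\mu)^\top\Sigma_\mu^{+}(w-m_\mu)$ when $w-m_\mu$ is in the range of $\Sigma_\mu$, and is $+\infty$ otherwise.

The **Mahalanobis filter** has parameters $g,\Lambda>0$. With $F_t=(1+g)N_t-E_t$, it chooses

$$
\mu_t\in\operatorname*{argmin}_{\mu\in\mathcal P}\Big\{\mathbb E_\mu F_t-2\Lambda\operatorname{tr}\Sigma_\mu^{1/2}\Big\},\qquad
\nu_t\in\operatorname*{argmin}_{\nu\in\mathcal P_k}\rho(\nu\|\mu_t). \tag{2}
$$

The first step finds a well-spread distribution over the targets for which (1) is closest to failing. For $k=1$, the second step projects its mean onto $K$ in its own Mahalanobis distance.

**Theorem 1.** *For every $K$ and $k$,*

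$$
\Gamma_k(K)=1+\rho_k(K)\le d+1 .
$$

*More precisely:*

*(i) If $\gamma<1+\rho_k(K)$, there is $c>0$ such that every $k$-filter admits data with $\max_{u\in K}\big(E_T(u)-\gamma N_T(u)\big)\ge cT$ for all $T$.*

*(ii) If $g>\rho_k(K)$, the filter (2) with $\Lambda=RX^2g(1+g)/(g-\rho_k(K))$ satisfies, for all $T$, all data and all $u\in K$,*

$$
E_T(u)\le(1+g)N_T(u)+\frac{2\sqrt d\,g(1+g)}{g-\rho_k(K)}\,R^2X^2 .
$$

Thus the excess error is linear in $T$ below the threshold and bounded above it.

**Remark.** The number $\rho_1(K)$ is an affine invariant that vanishes exactly on convex sets; see Fradelizi et al. [2018] for other measures of non-convexity. The bound $\rho_1\le d$ comes from the trace identity behind the theorem of Kiefer and Wolfowitz [1960].

**Remark.** Responding to a regularised leader is the pattern of Blackwell approachability [Abernethy et al., 2011]. The regulariser in (2) adapts the matrix square root of Allen-Zhu et al. [2015], which is dual to the barrier of Batson et al. [2012]. Applying it to a *centred* covariance is what gives a constant independent of $T$ and of the size of the $y_t$.

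| | Constraint $K$ | $\Gamma_1(K)$ |
|---|---|---|
| I | convex | $1$ |
| II | non-convex | $\ge2$ |
| III | union of $n$ compact convex sets | $\le n$ |
| IV | any finite set (quantised weights) | $d+1$ |
| V | orbit of a compact group of affine maps (rotations, constant-modulus weights) | $d+1$ |
| VI | $s$-sparse vectors in the Euclidean unit ball, $1\le s<d$ | between $d$ and $d+1$ |

*Table 2: Examples, worked out in Appendix C. Here $d$ is the affine dimension of $K$.*

## 3 Norm-enforcing filters via John's ellipsoid

Our first application answers the question for spheres. Regret bounds for mirror descent depend heavily on the norm, but the price of enforcing the norm does not.

**Theorem 2.** *Let $K$ be the boundary of any convex body in $\mathbb R^d$, for instance $\{w:\|w\|=W\}$ for any norm. Then*

$$
\Gamma_1(K)=d+1,\qquad 1+\max\{1,d/k\}\le\Gamma_k(K)\le1+\big(1+\sqrt{d/k}\big)^2 ,
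$$

*and $\Gamma_k(K)=2$ for $k>d(d+1)/2$. For the Euclidean sphere, the lower bound is an equality for every $k$.*

So gain one is impossible even with randomisation. For deterministic filters this can be seen on a very simple sequence. Recall that DN-$p$LMS is the update

$$
w_t=\nabla\varphi_p^\dagger\Big(\nabla\varphi_q^\dagger(w_{t-1})-\eta_t(w_{t-1}^\top x_t-y_t)x_t\Big),\qquad 1/p+1/q=1 .
$$

The learning rate of Nock et al. satisfies $\eta_t\,|y_t-w_{t-1}^\top x_t|\,\|x_t\|_p<W$.

**Lemma 3.** *Let a deterministic filter keep $\|w_t\|=W$. Feed it $y_t=0$ and inputs $x_t$ of dual norm $X$ with $w_{t-1}^\top x_t=WX$.*

*(a) For every $u$ of norm $W$, one of $\pm u$ has $E_T-N_T\ge TW^2X^2$.*

*(b) Some $u$ of norm $W$ has $N_{d-1}(u)=0$ and $E_{d-1}(u)=(d-1)W^2X^2$.*

*(c) DN-$p$LMS never moves on these data. For $d\ge2$ it has no finite gain.*

The $q$-normalised regret of Nock et al. is $E_T-N_T$ at a point of the sphere. Their initialisation $w_0=0$ is handled by one preliminary round with $x_1\neq0$ and $y_1\ne0$, which changes the regret by a bounded amount. Hence **their Lemma 4 is false, and no other norm-enforcing filter satisfies its bound**. One slip is in their proof that $R+S+T\ge0$, where a root proportional to $-1+\sqrt{1+\cdot}$ is written with $+1$. The scaled Bregman theorem itself is unaffected.

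Theorem 1 supplies a replacement for every norm and every gain above $d+1$. On the Euclidean sphere the optimum itself is attained.

**Theorem 4.** *Let $K=\{w:|w|=W\}$ and $k=1$. With $g=d$ and $\Lambda=4d^{3/2}WX^2$, the filter (2) satisfies*

$$
E_T(u)\le(d+1)N_T(u)+15\,d^2W^2X^2 .
$$

*For $\varepsilon>0$, with $g=(1+\varepsilon)d$ and $\Lambda=2(1+1/\varepsilon)\sqrt d\,WX^2$, it satisfies*

$$
E_T(u)\le(d+1+\varepsilon d)N_T(u)+4(1+1/\varepsilon)\,d\,W^2X^2 .
$$

*The filter has the following explicit form. Put*

$$
b_t=\sum_{s\le t}\big((1+g)y_s-w_{s-1}^\top x_s\big)x_s,\qquad P_t=g\sum_{s\le t}x_sx_s^\top+\alpha_tI,
$$

*where $\alpha_t$ is the unique real number for which $P_t\succ0$ and $|P_t^{-1}b_t|^2+\Lambda^2\operatorname{tr}P_t^{-2}=W^2$. Then*

$$
w_t\in\operatorname*{argmin}_{|w|=W}|P_tw-b_t| .
$$

The last step is a trust-region problem, so a round needs one eigendecomposition and two scalar root searches. By Lemma 3(b), an additive term of order $d$ is necessary at any gain.

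## 4 Follow the leader: parameter-free least squares on arbitrary sets

In online least squares, the learner chooses $w_{t-1}\in K$, then sees $(x_t,z_t)$ and pays $\ell_t(w_{t-1})$, where $\ell_t(u)=(u^\top x_t-z_t)^2$. It is *$\gamma$-competitive* if its total loss is at most $\gamma\min_K\sum_t\ell_t$ plus a constant. This problem reduces exactly to filtering, and conversely, by overshooting the labels.

**Lemma 5.** *Let $\gamma>1$, $\hat y=w^\top x$ and $z=\hat y+\frac{\gamma}{\gamma-1}(y-\hat y)$. For every $u$,*

$$
\gamma(u^\top x-y)^2-(u^\top x-\hat y)^2=\frac{\gamma-1}{\gamma}\Big[\gamma(u^\top x-z)^2-(\hat y-z)^2\Big].
$$

*Consequently, deterministic $\gamma$-competitive learners exist for every $\gamma>1+\rho_1(K)$. For $1<\gamma<1+\rho_1(K)$ none exists, even if an additive $o(T)$ is allowed.*

For a general $K$, the minimisation over measures in (2) may be expensive. It turns out that the universal ratio $d+1$ needs no regulariser and no tuning.

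**Theorem 6.** *Let $w_t$ be any minimiser of $\sum_{s\le t}\ell_s$ over $K$. For all data, all $T\ge1$ and all $\varepsilon\in(0,1]$,*

$$
\sum_{t=1}^T\ell_t(w_{t-1})\le(d+1+\varepsilon d)\min_{u\in K}\sum_{t=1}^T\ell_t(u)+\frac{20(d+1)}{\varepsilon}R^2X^2\log(1+T).
$$

So follow-the-leader has the best possible deterministic ratio on every sphere, finite set and group orbit. For comparison, the experts bound gives the ratio $|K|$ for finite $K$, and the eluder argument of Russo and Van Roy [2013] gives a ratio of order $d\log T$. For general function classes, the latest offline estimator need not give any useful online guarantee [Foster et al., 2024].

The proof runs the Fedorov–Wynn iteration for optimal design [Fedorov, 1972] backwards through the sequence of leaders. Moving the comparator towards the iterates is a device also used by Zamani and Glineur [2023] for the subgradient method.

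## 5 Lower bounds on the gain via topology

A disconnected set has gain at least $2$, and the boundary of a convex body has gain $d+1$. These are the two ends of a single statement. Let $\check H^i$ denote Čech cohomology with integer coefficients, which is ordinary cohomology for manifolds and polyhedra.

**Theorem 7.** *If $\check H^i(K)\ne0$ for some $i\ge1$, then $\Gamma_1(K)\ge i+2$. For each $1\le i\le d-1$, equality holds for some $K$ that affinely spans $\mathbb R^d$.*

For example, weights confined to a closed $n$-manifold have gain at least $n+2$, however the manifold is embedded. Theorem 7 also shows that enforcing a norm only approximately does not help. Every shell $\{W_1\le\|w\|\le W_2\}$ with $0<W_1\le W_2$ still has gain $d+1$.

## 6 Conclusion

The optimal gain of a constrained adaptive filter is an affine invariant of the constraint. It equals $1$ for convex sets and $d+1$ for all norm spheres, and it is bounded below by topology. Two questions remain open here. We have not decided whether the infimum $\Gamma_k(K)$ is attained for every $K$. We also have no polynomial-time filter with gain close to $d+1$ on general $L_q$ spheres.

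## A Helper lemmas

For a continuous $F:K\to\mathbb R$, let

$$
\Phi(F)=\min_{\mu\in\mathcal P}\big\{\mathbb E_\mu F-2\Lambda\operatorname{tr}\Sigma_\mu^{1/2}\big\}.
$$

The minimum exists by weak compactness. Point masses show that $\min_KF\ge\Phi(F)$. Since $\operatorname{tr}\Sigma_\mu\le R^2$, we have $\Phi(0)\ge-2\Lambda\sqrt d\,R$.

We will use twice that the covariance of $(1-\alpha)\mu+\alpha\delta_u$ is

$$
(1-\alpha)\Sigma_\mu+\alpha(1-\alpha)(u-m_\mu)(u-m_\mu)^\top. \tag{3}
$$

### A.1 Quadratic minorants

**Lemma 8.** *(a) If $P\succ0$ and $F(u)\ge\beta+(u-m)^\top P(u-m)$ on $K$, for some $\beta\in\mathbb R$ and $m\in\mathbb R^d$, then $\Phi(F)\ge\beta-\Lambda^2\operatorname{tr}P^{-1}$.*

*(b) Let $\mu$ attain $\Phi(F)$, with mean $m$ and covariance $\Sigma$. Then $\Sigma\succ0$. With $P=\Lambda\Sigma^{-1/2}$ and $\beta=\Phi(F)+\Lambda^2\operatorname{tr}P^{-1}$,*

$$
F(u)\ge\beta+(u-m)^\top P(u-m)\quad\text{on }K, \tag{4}
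$$

*with equality on the support of $\mu$.*

*Proof.* (a) For any $\mu$, we have $\mathbb E_\mu F\ge\beta+\operatorname{tr}(P\Sigma_\mu)$. Expanding $\|P^{1/2}\Sigma_\mu^{1/2}-\Lambda P^{-1/2}\|_{\rm F}^2\ge0$ gives $\operatorname{tr}(P\Sigma_\mu)\ge2\Lambda\operatorname{tr}\Sigma_\mu^{1/2}-\Lambda^2\operatorname{tr}P^{-1}$.

(b) Since $K$ spans, some $\mu'\in\mathcal P$ has covariance $\succeq cI$ with $c>0$. The mixture $(1-\alpha)\mu+\alpha\mu'$ has covariance $\succeq(1-\alpha)\Sigma+\alpha cI$. If $\Sigma$ were singular, this mixture would increase $\operatorname{tr}\Sigma^{1/2}$ by at least $\sqrt{c\alpha}-O(\alpha)$ while changing $\mathbb EF$ by $O(\alpha)$. That contradicts minimality, so $\Sigma\succ0$.

Now differentiate the objective along (3) at $\alpha=0$. For every $u\in K$,

$$
F(u)-\mathbb E_\mu F-\Lambda\big[(u-m)^\top\Sigma^{-1/2}(u-m)-\operatorname{tr}\Sigma^{1/2}\big]\ge0 .
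$$

This is (4), because $\Lambda\operatorname{tr}\Sigma^{1/2}=\Lambda^2\operatorname{tr}P^{-1}$. The left side is continuous and has $\mu$-mean zero, so it vanishes on the support. ∎

### A.2 Progress in one round

**Lemma 9.** *Consider round $t$ of the filter (2). Let $\Sigma$ be the covariance of $\mu_{t-1}$, let $\rho=\rho(\nu_{t-1}\|\mu_{t-1})$, and let $\tau=x_t^\top\Sigma^{1/2}x_t/\Lambda$. If*

$$
\tau<1\quad\text{and}\quad\tau(1+\rho)\le1-\rho/g, \tag{5}
$$

*then $\Phi(F_t)\ge\Phi(F_{t-1})$, whatever $y_t$ is.*

*Proof.* Write $\gamma=1+g$ and $x=x_t$. We may assume $x\ne0$, since otherwise $F_t\ge F_{t-1}$. Take $m,P,\beta$ from Lemma 8(b) for $F_{t-1}$, so that $\tau=x^\top P^{-1}x>0$. Put

$$
e=(u-m)^\top x,\qquad r=y_t-m^\top x,\qquad h=(w-m)^\top x\ \ (w\sim\nu_{t-1}),\qquad\sigma^2=x^\top\Sigma x .
$$

Let $\bar h=\mathbb Eh$. By the definition of $\rho$, we have $\mathbb Eh^2\le\rho\sigma^2$. Also

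$$
F_t(u)-F_{t-1}(u)=\gamma(e-r)^2-\mathbb E(e-h)^2=ge^2-2e(\gamma r-\bar h)+\gamma r^2-\mathbb Eh^2 .
$$

Let $P'=P+gxx^\top$. The Sherman–Morrison formula gives

$$
x^\top P'^{-1}x=\frac{\tau}{1+g\tau},\qquad\Lambda^2\operatorname{tr}P'^{-1}=\Lambda^2\operatorname{tr}P^{-1}-\frac{g\sigma^2}{1+g\tau}.
$$

Add the increment to (4) and complete the square. This gives $F_t(u)\ge\beta'+(u-m')^\top P'(u-m')$ on $K$ for some $m'$, where

$$
\beta'=\beta+\gamma r^2-\mathbb Eh^2-\frac{\tau}{1+g\tau}(\gamma r-\bar h)^2 .
$$

By Cauchy–Schwarz,

$$
(\gamma r-\bar h)^2\le\Big(\gamma+\frac{1-\tau}{\tau}\Big)\Big(\gamma r^2+\frac{\tau\bar h^2}{1-\tau}\Big)=\frac{1+g\tau}{\tau}\Big(\gamma r^2+\frac{\tau\bar h^2}{1-\tau}\Big).
$$

Since $\bar h^2\le\mathbb Eh^2$, it follows that $\beta'\ge\beta-\mathbb Eh^2/(1-\tau)$. Lemma 8(a) now yields

$$
\Phi(F_t)-\Phi(F_{t-1})\ge\sigma^2\Big(\frac{g}{1+g\tau}-\frac{\rho}{1-\tau}\Big),
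$$

which is nonnegative under (5). ∎

### A.3 Quadratics on the sphere

**Lemma 10.** *Let $f(u)=u^\top Qu+2a^\top u+c$, with $Q$ symmetric, be nonnegative on the unit sphere and vanish at $d+1$ affinely independent points of it. Then $Q$ is a multiple of $I$, $a=0$, and $f$ vanishes on the whole sphere.*

*Proof.* The zeros $u_0,\dots,u_d$ minimise $f$ on the sphere, so $Qu_i+a=\lambda_iu_i$ for some $\lambda_i$. For $v=u_j-u_i$ we have $2u_i^\top v=-|v|^2$, and hence

$$
0=f(u_j)-f(u_i)=v^\top Qv-\lambda_i|v|^2 .
$$

Exchanging $i$ and $j$ shows that all the $\lambda_i$ have a common value $\lambda$. Then $(Q-\lambda I)(u_i-u_0)=0$ for every $i$, so $Q=\lambda I$ and $a=0$. Thus $f$ is constant on the sphere. ∎

## B Proofs of the results of Sections 2–5

### Proof of Theorem 1

For any $\mu$, we have $\mathbb E_{w\sim\mu}\,\rho(w\|\mu)=\operatorname{rank}\Sigma_\mu\le d$. Hence $\rho_k(K)\le\rho_1(K)\le d$.

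(i) Put $g=\gamma-1$. If $g\ge0$, choose $\mu$ with $\inf_{\nu\in\mathcal P_k}\rho(\nu\|\mu)>g$. If $g<0$, choose any $\mu$ with $\Sigma_\mu\ne0$. In both cases the matrix

$$
H_\nu=\mathbb E_{w\sim\nu}(w-m_\mu)(w-m_\mu)^\top-g\Sigma_\mu
$$

has a positive eigenvalue for every $\nu\in\mathcal P_k$. Since $\mathcal P_k$ is compact, $\lambda_{\max}(H_\nu)\ge c_0>0$ uniformly in $\nu$.

In round $t$, let $x_t$ be a top eigenvector of $H_{\nu_{t-1}}$ of length $X$, and let $y_t=m_\mu^\top x_t$. These data do not depend on $u$, and

$$
\mathbb E_{u\sim\mu}\big[E_T(u)-\gamma N_T(u)\big]=\sum_{t=1}^Tx_t^\top H_{\nu_{t-1}}x_t\ge c_0X^2T .
$$

(ii) By Lemma 8(b), $\Sigma_{\mu_t}\succ0$. So the second minimum in (2) is attained, and its value $\rho$ is at most $\rho_k(K)<g$. In every round,

$$
\tau\le\frac{RX^2}{\Lambda}=\frac{1-\rho_k(K)/g}{1+g},
$$

so (5) holds. By Lemma 9, $F_T(u)\ge\Phi(F_T)\ge\Phi(0)\ge-2\Lambda\sqrt d\,R$, which is the claim. ∎

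### Proof of Theorem 2

*Lower bound.* The quantity $\rho_k$ is affinely invariant. By John's theorem [John, 1948], we may therefore assume that the body contains the unit ball and that there are unit vectors $u_i\in K$ and weights $c_i>0$ with

$$
\sum_ic_iu_i=0,\qquad\sum_ic_iu_iu_i^\top=I .
$$

The probability measure $\mu=\sum_i(c_i/d)\delta_{u_i}$ has mean $0$ and covariance $I/d$. Every $w\in K$ has $|w|\ge1$. So for $\nu\in\mathcal P_k$, the matrix $\mathbb E_\nu ww^\top$ has trace at least $1$ and rank at most $\min\{k,d\}$. Thus $\rho(\nu\|\mu)\ge d/\min\{k,d\}$. With Theorem 1 this gives the lower bound, and $\Gamma_1(K)=d+1$.

*Upper bounds.* Fix $\mu$ with mean $m$ and covariance $\Sigma$. We may assume $\Sigma\ne0$, since otherwise $\nu=\mu$ works. By Carathéodory's theorem, some $\nu^*$ with at most $d(d+1)/2+1$ atoms satisfies $\mathbb E_{\nu^*}(w-m)(w-m)^\top=\Sigma$. Hence $\rho_k(K)\le1$ for $k>d(d+1)/2$.

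For general $k$ we use Theorem 1.4 of Marcus et al. [2015]. It states that if $v_1,\dots,v_k$ are independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^\top=I$ and $\mathbb E|v_i|^2\le\epsilon$, then $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability.

Apply it in the range of $\Sigma$ to $v_i=\Sigma^{-1/2}(w_i-m)/\sqrt k$, with independent $w_i\sim\nu^*$ and $\epsilon=d/k$. For a good outcome, $\nu=\frac1k\sum_i\delta_{w_i}$ has $\rho(\nu\|\mu)\le(1+\sqrt{d/k})^2$.

*The Euclidean unit sphere.* It suffices to treat $k\le d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$, and let $S=\operatorname{tr}\Sigma=1-|m|^2$.

The line $m+se_i$ meets the sphere at two values of $s$ whose product is $-S$. One of them, $s_i$, therefore has $s_i^2\le S$. For $i\le k$, give the point $m+s_ie_i$ probability $\lambda_i/(\lambda_1+\dots+\lambda_k)$. The resulting $\nu$ has

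$$
\rho(\nu\|\mu)\le\frac{S}{\lambda_1+\dots+\lambda_k}\le\frac dk .\qquad∎
$$

### Proof of Lemma 3

(a) Round $t$ contributes $W^2X^2-2WX\,u^\top x_t$ to $E_T-N_T$. Average over $\pm u$.

(b) Take $u$ orthogonal to $x_1,\dots,x_{d-1}$.

(c) For the $L_q$ norm, $x_t=(X/W)\nabla\varphi_q^\dagger(w_{t-1})$. The argument of $\nabla\varphi_p^\dagger$ in the update is therefore $(1-\eta_tX^2)\nabla\varphi_q^\dagger(w_{t-1})$, and $\eta_tX^2<1$. The map $\nabla\varphi_p^\dagger$ is invariant under positive scaling and inverts $\nabla\varphi_q^\dagger$ on the sphere, so $w_t=w_{t-1}$.

Hence $x_t$ is constant. Any $u$ of norm $W$ orthogonal to it has $N_T(u)=0$ and $E_T(u)=TW^2X^2$. ∎

### Proof of Theorem 4

By scaling, take $W=X=1$. Fix a round $t$, and let $m,\Sigma,P,\beta,\rho,\tau$ be as in Lemma 9 and its proof. Then $\rho\le d$ and $S:=\operatorname{tr}\Sigma=1-|m|^2>0$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma$.

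*Explicit form.* The support of $\mu_{t-1}$ spans affinely, so Lemma 10 applies to the difference of the two sides of (4). Hence (4) is an equality on the whole sphere. Comparing coefficients,

$$
P=g\sum_{s<t}x_sx_s^\top+\alpha I\ \text{ for some }\alpha,\qquad Pm=b_{t-1}.
$$

Since $\Sigma=\Lambda^2P^{-2}$, the identity $|m|^2+\operatorname{tr}\Sigma=1$ is the stated equation for $\alpha$. Its left side is strictly decreasing in $\alpha$ wherever $P\succ0$, which gives uniqueness. Finally, $\rho(w\|\mu_{t-1})=|Pw-b_{t-1}|^2/\Lambda^2$.

*An inscribed ellipsoid.* As $|m|<1$, we have $\rho>0$. The open ellipsoid $\{w:\rho(w\|\mu_{t-1})<\rho\}$ contains $m$ and misses the sphere, so it lies in the unit ball. Averaging the squared norms of the endpoints of its longest axis gives the first inequality below. Its inscribed ball gives the second:

$$
\rho\lambda_{\max}\le S,\qquad\rho\lambda_{\min}\le(1-|m|)^2. \tag{6}
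$$

Since also $\lambda_{\max}\le1$, we have $\tau\le\sqrt{\lambda_{\max}}/\Lambda<1$ and

$$
\tau(1+\rho)\le\frac{1+\sqrt\rho}{\Lambda}\le\frac{2\sqrt d}{\Lambda}. \tag{7}
$$

*The second bound.* Here $2\sqrt d/\Lambda=1-d/g\le1-\rho/g$, so (5) holds in every round. Therefore $F_T\ge\Phi(0)\ge-2\Lambda\sqrt d=-4(1+1/\varepsilon)d$.

*The first bound.* Now $g=d$ and $\Lambda=4d^{3/2}$. We show by induction that

$$
\Phi(F_t)\ge-\tfrac{32}3d^2-4,
$$

which suffices because the right side is at least $-15d^2$. For $t=0$, we have $\Phi(0)\ge-8d^2$.

If $\rho\le d-\frac12$, then (7) gives $\tau(1+\rho)\le1/(2d)\le1-\rho/d$. By Lemma 9, $\Phi$ does not decrease.

Suppose instead that $\rho>d-\frac12$. The first inequality in (6) gives

$$
\rho\lambda_{\min}\ge\rho S-(d-1)\rho\lambda_{\max}\ge(\rho-d+1)S\ge S/2 .
$$

The second then gives $1+|m|\le2(1-|m|)$, that is, $|m|\le\frac13$. Hence $\lambda_{\min}\ge4/(9d)$ and $P\preceq\frac32\Lambda\sqrt d\,I$.

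Let $U$ be the uniform measure on the sphere. Any round with data $(x,y)$ and weight $w$ changes $\mathbb E_UF$ by

$$
(d+1)\Big(\frac{|x|^2}{d}+y^2\Big)-\frac{|x|^2}{d}-(w^\top x)^2=|x|^2-(w^\top x)^2+(d+1)y^2\ge0 .
$$

Since (4) is an equality on the sphere,

$$
0\le\mathbb E_UF_{t-1}=\beta+\frac{\operatorname{tr}P}{d}+m^\top Pm\le\beta+\tfrac53\Lambda\sqrt d .
$$

Thus $\Phi(F_{t-1})=\beta-\Lambda\operatorname{tr}\Sigma^{1/2}\ge-\frac83\Lambda\sqrt d=-\frac{32}3d^2$. Finally, $F_t\ge F_{t-1}-4$ on $K$, which completes the induction. ∎

### Proof of Lemma 5

With $e=u^\top x-\hat y$ and $r=y-\hat y$, both sides equal $(\gamma-1)e^2-2\gamma er+\gamma r^2$. Given $w$ and $x$, the map $y\mapsto z$ is a bijection. So a deterministic algorithm for either problem can be run on the other. Sum the identity over the rounds and apply Theorem 1. ∎

### Proof of Theorem 6

Put $g=(1+\varepsilon)d$, $\gamma=1+g$, $\kappa=R^2/(dT)$ and

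$$
G_t(u)=\sum_{s\le t}\big(\gamma\ell_s(u)-\ell_s(w_{s-1})\big).
$$

Then $w_t$ minimises $G_t$ over $K$, and we need a lower bound on $G_T(w_T)$.

We define measures backwards in time, starting from $\mu_T=\delta_{w_T}$. Given $\mu_t$ with mean $m_t$ and covariance $\Sigma_t$, set

$$
v_t=w_{t-1}-m_t,\qquad S_t=\Sigma_t+\kappa I,\qquad a_t=v_t^\top S_t^{-1}v_t,\qquad\theta_t=(1-d/a_t)_+,
$$

with $\theta_t=0$ if $a_t=0$. Let $\alpha_t=\theta_t/(d+1)$ and $\mu_{t-1}=(1-\alpha_t)\mu_t+\alpha_t\delta_{w_{t-1}}$.

*The cost of a round.* Let $h=v_t^\top x_t$ and $r=z_t-m_t^\top x_t$. Minimising over $r$ gives

$$
\gamma\,\mathbb E_{\mu_t}\ell_t-\ell_t(w_{t-1})=\gamma x_t^\top\Sigma_tx_t+\gamma r^2-(h-r)^2\ge-\frac\gamma g\big(h^2-g\,x_t^\top\Sigma_tx_t\big).
$$

We have $h^2\le a_t\,x_t^\top S_tx_t$ and $h^2\le4R^2X^2$. Moreover,

$$
(1-g/a_t)_+=\big((1+\varepsilon)\theta_t-\varepsilon\big)_+\le\frac{(1+\varepsilon)^2}{4\varepsilon}\theta_t^2\le\frac{\theta_t^2}{\varepsilon}.
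$$

Together these give $h^2-g\,x_t^\top\Sigma_tx_t\le4R^2X^2\theta_t^2/\varepsilon+g\kappa X^2$.

Because $w_{t-1}$ minimises $G_{t-1}$, we also have $\mathbb E_{\mu_t}G_{t-1}\ge\mathbb E_{\mu_{t-1}}G_{t-1}$. Telescoping, with $G_0=0$, $\gamma/g\le2$ and $g\kappa T\le2R^2$, we obtain

$$
G_T(w_T)\ge-2R^2X^2\Big(\frac4\varepsilon\sum_{t=1}^T\theta_t^2+2\Big). \tag{8}
$$

*The growth of the determinant.* By (3), $S_{t-1}\succeq(1-\alpha_t)(S_t+\alpha_tv_tv_t^\top)$. If $\theta_t>0$, then $1+\alpha_ta_t=(1-\alpha_t)/(1-\theta_t)$, and so

$$
\log\frac{\det S_{t-1}}{\det S_t}\ge(d+1)\log\Big(1-\frac{\theta_t}{d+1}\Big)-\log(1-\theta_t)=\sum_{n\ge2}\frac{\theta_t^n}{n}\big(1-(d+1)^{1-n}\big)\ge\frac{d\,\theta_t^2}{2(d+1)} .
$$

This bound is trivial if $\theta_t=0$.

Now $S_T=\kappa I$ and $\operatorname{tr}S_0\le R^2+d\kappa$. By AM–GM, $\log(\det S_0/\det S_T)\le d\log(1+T)$. Hence $\sum_t\theta_t^2\le2(d+1)\log(1+T)$. Substituting into (8), and using $(d+1)\log(1+T)/\varepsilon\ge1$, proves the theorem. ∎

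### Proof of Theorem 7

A compact subset of $\mathbb R^n$, $n\ge1$, has no Čech cohomology in degrees $\ge n$. We may therefore put $j=i+1$ with $2\le j\le d$. We assume $\rho_1(K)<j$ and prove that $\check H^{j-1}(K)=0$.

Translate $K$ so that $|u|\le R$ on it, and choose $\varepsilon\in(0,1)$ with

$$
\frac{(1-\varepsilon)^2}{1/j+\varepsilon}>\rho_1(K). \tag{9}
$$

Let $\mathcal A$ be the set of affine maps $A(u)=Mu+b$ of $\mathbb R^d$ with $|A(u)|\ge1$ on $K$. Each describes an ellipsoid $\{|A|<1\}$ that misses $K$. The plan is to stretch a whole family of such ellipsoids until each has at least $d-j+1$ long axes.

*Step 1: a direction of improvement.* We claim that for every $A\in\mathcal A$ there are $B\succeq0$ and $v\in\mathbb R^d$, with $\operatorname{tr}B\le1$ and $|v|\le1$, such that

$$
\xi^\top B\xi+v^\top\xi-\frac{\operatorname{tr}B}{j}>\varepsilon\qquad\text{for all }\xi\in A(K). \tag{10}
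$$

Otherwise, the minimax theorem gives $\mu\in\mathcal P$ such that $\xi=A(u)$, with $u\sim\mu$, satisfies

$$
\big(\lambda_{\max}(\mathbb E\xi\xi^\top)-1/j\big)_++|\mathbb E\xi|\le\varepsilon .
$$

Then $M\Sigma_\mu M^\top\preceq(1/j+\varepsilon)I$. On the other hand, $|M(w-m_\mu)|=|A(w)-\mathbb E\xi|\ge1-\varepsilon$ for every $w\in K$. Hence $\rho(w\|\mu)\ge(1-\varepsilon)^2/(1/j+\varepsilon)$ on $K$, contradicting (9).

*Step 2: stretching.* Given (10), define for $\eta\in[0,1]$

$$
A^\eta(u)=\frac{(I+\eta B)^{1/2}A(u)+\frac\eta2(I+\eta B)^{-1/2}v}{\sqrt{1+\eta\operatorname{tr}B/j+\eta\varepsilon}} .
$$

With $\xi=A(u)$, the squared norm of the numerator is at least $|\xi|^2+\eta(\xi^\top B\xi+v^\top\xi)$. So $A^\eta\in\mathcal A$ by (10), and $A^0=A$.

Let $\pi_j(M)$ be the product of the $j$ largest singular values of $M$. It is submultiplicative, and AM–GM gives $\pi_j((I+B)^{1/2})\le(1+\operatorname{tr}B/j)^{j/2}$. The linear part $M^1$ of $A^1$ therefore satisfies

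$$
\pi_j(M^1)\le(1+\varepsilon/2)^{-j/2}\,\pi_j(M). \tag{11}
$$

*Step 3: stretching a family.* Let $Z$ be a finite simplicial complex of dimension at most $d-j$, and let $f:Z\to\mathbb R^d\setminus K$ be continuous. Consider the map

$$
\Delta_f:K\times Z\to\mathbb R^d\setminus\{0\},\qquad\Delta_f(u,z)=u-f(z).
$$

It is homotopic to $(u,z)\mapsto A_z(u)=(u-f(z))/\operatorname{dist}(f(z),K)$, and $A_z\in\mathcal A$.

Condition (10) is open in $A$ and convex in $(B,v)$. A partition of unity on $Z$ thus gives a continuous choice $(B_z,v_z)$, and Step 2 deforms the whole family within $\mathcal A$. Repeat this finitely many times. By (11) and the compactness of $Z$, we reach a continuous family $M_zu+b_z$ in $\mathcal A$ in which the $j$th singular value of every $M_z$ is at most $1/(2R)$.

Let $\tilde M_z$ be obtained from $M_z$ by replacing each singular value $s$ with $(s-1/(2R))_+$. It is continuous in $z$ and has rank at most $j-1$. Also $|(\tilde M_z-M_z)u|\le\frac12$ on $K$, so the straight-line homotopy to $\tilde M_zu+b_z$ avoids $0$. Thus $\Delta_f$ is homotopic to a map into $\mathbb R^d\setminus\{0\}$ that factors through the compact set

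$$
Y=\{(\tilde M_zu,\,z):u\in K,\ z\in Z\}.
$$

*Step 4: cohomology.* Each fibre of the projection $\pi:Y\to Z$ is a compact subset of a linear space of dimension $j-1$. It therefore has no cohomology in degrees $\ge j-1$.

For a map of compact Hausdorff spaces, the Leray spectral sequence $H^p(Z;R^q\pi_*\mathbb Z)\Rightarrow\check H^{p+q}(Y)$ has coefficient sheaves whose stalks are the cohomology groups of the fibres [Bredon, 1997, Chapter IV]. Here its terms vanish unless $p\le d-j$ and $q\le j-2$. Hence $\check H^{d-1}(Y)=0$. It follows that $\Delta_f^*\omega=0$, where $\omega$ generates $H^{d-1}(\mathbb R^d\setminus\{0\})$.

Alexander duality [Spanier, 1966, §6.2] is an isomorphism

$$
\tilde H_{d-j}(\mathbb R^d\setminus K)\longrightarrow\check H^{j-1}(K)
$$

that sends a class $f_*\zeta$, with $\zeta\in\tilde H_{d-j}(Z)$, to the slant product $\pm\Delta_f^*\omega/\zeta$. Every class has this form for some $Z$ and $f$ as in Step 3. The isomorphism is therefore the zero map, so $\check H^{j-1}(K)=0$.

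*Sharpness.* Let $K$ be the product of the boundary of an $(i+1)$-simplex with $[0,1]^{d-i-1}$. It is homotopy equivalent to the $i$-sphere and is a union of $i+2$ convex sets. Row III of Table 2 gives $\Gamma_1(K)\le i+2$. ∎

## C Working out the rows of Table 2

By Theorem 1, it suffices to bound $\rho_1(K)$, and we already know that $\rho_1(K)\le d$.

**Rows I and III.** Given $\mu$, one of the $n$ convex sets, say $C$, has mass $p\ge1/n$. Its conditional mean $w$ lies in $C$. For every $x$,

$$
p\,|x^\top(w-m_\mu)|=|\operatorname{Cov}_\mu(\mathbf 1_C(u),x^\top u)|\le\sqrt{p(1-p)\,x^\top\Sigma_\mu x}.
$$

Hence $\rho(w\|\mu)\le(1-p)/p\le n-1$. Row I is the case $n=1$.

**Row II.** A closed non-convex set contains distinct points $a,b$ whose open segment misses it. Take $\mu=(\delta_a+\delta_b)/2$. Points of $K$ on the line through $a$ and $b$ have $\rho(w\|\mu)\ge1$, and all other points have $\rho(w\|\mu)=\infty$.

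**Row IV.** Take a $d$-simplex of least positive volume with vertices in $K$, and let $\mu$ be uniform on its vertices. If $w\in K$ has barycentric coordinates $\lambda_0,\dots,\lambda_d$, then

$$
\rho(w\|\mu)=(d+1)\sum_i\lambda_i^2-1 .
$$

Replacing vertex $i$ by $w$ multiplies the volume by $|\lambda_i|$, so every nonzero $\lambda_i$ has $|\lambda_i|\ge1$. At least one is nonzero, and hence $\rho(w\|\mu)\ge d$.

**Row V.** For the invariant probability measure $\mu$ on the orbit, $\rho(\cdot\|\mu)$ is constant on $K$ and has mean $d$.

**Row VI.** Let $\mu$ be uniform on the vectors $\mathbf 1_J/s$ with $|J|=s$. Its mean is $\mathbf 1/d$. By symmetry, its covariance is $\frac{1/s-1/d}{d-1}$ times the projector onto $\mathbf 1^\perp$.

If $\mathbf 1^\top w\ne1$, then $\rho(w\|\mu)=\infty$. If $\mathbf 1^\top w=1$ and $w$ is $s$-sparse, then $|w-\mathbf 1/d|^2=|w|^2-1/d\ge1/s-1/d$. In both cases $\rho(w\|\mu)\ge d-1$.
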